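# How Many Vehicles Does Risk-Aware Min-Max Assignment Need? A Tight Triple-Logarithmic Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the redundant assignment of vehicles to demand locations so as to minimize the Conditional-Value-at-Risk (CVaR) of the time at which the last location is reached. Zhou and Tokekar asked whether their guarantees for total arrival utility extend to this objective. We determine, up to a constant factor, how many copies of the fleet a guarantee requires when arrival times are independent, with given distributions on $\{1,\dots,T\}$. The answer is
$$K(T)=\frac{\log\log\log T}{\log\log\log\log T}.$$
For every fixed risk level $\alpha$, a small constant times $K(T)$ copies do not suffice to come within a factor $2^{\sqrt{\log T}}$ of the single-fleet optimum in polynomial time, unless NP has randomized quasi-polynomial-time algorithms. With any constant number of copies, that task is NP-hard. Conversely, an expected polynomial-time algorithm with $O(K(T))$ independent copies matches the optimum for every $\alpha\le 1/2$, and is within a factor $2$ otherwise. The number of copies depends neither on $\alpha$ nor on the numbers of vehicles and locations.

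**Index Terms:** conditional value at risk, redundant assignment, resource augmentation, hardness of approximation.

## I. Introduction

Some robot teams are judged by their slowest delivery:

- *Emergency supply:* When does the last clinic receive its package?
- *Mobility-on-demand:* How long does the worst-served passenger wait?

When travel times are random, it helps to send several vehicles to one location and use the first to arrive [2]. Zhou and Tokekar [1] maximize the CVaR of the total arrival utility $\sum_i\max_{j\in\mathcal S_i}e_{ij}$, where $\mathcal S_i$ is the set of vehicles sent to location $i$. Their Sequential Greedy Algorithm (SGA) relies on the submodularity of this sum. In their conclusion they ask for risk-aware algorithms with guarantees for the minimum arrival utility or the maximum arrival time. In terms of arrival times $t_{ij}$, the problem is
$$\min_{\mathcal S}\ \mathrm{CVaR}_\alpha\Big(\max_i\ \min_{j\in\mathcal S_i}t_{ij}\Big).$$

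Consider one location. A vehicle on city streets is usually early but is occasionally stranded. A vehicle on a long detour is never early and is almost never stranded. The location may need both, because CVaR charges for lateness at every time scale. We show that about $\log\log T$ scales matter. Different scales can call for unrelated sets of vehicles, and the locations compete for them. This competition makes the problem inapproximable with the given fleet, and it determines how much larger the fleet must be.

**Related work.** Maehara [4] ruled out multiplicative approximations for the CVaR of a general stochastic submodular function. Later algorithms avoid this by selecting portfolios of sets [5]–[7]. We select one assignment, and our lower bound holds with fully independent arrival times.

Prorok [2] treated the average waiting time by supermodular optimization. Malencia et al. [3] minimize the largest *expected* waiting time while relaxing the total number of deployed robots by a logarithmic factor. Goel, Guha and Munagala [8] studied what amounts to a single location with a budget, and obtained a guarantee by enlarging the budget $O(\log\log T)$ times. These are the closest positive results we know. Our relaxation, a union of several independent sets of a matroid, is the one used in robust submodular maximization [9]. We know of no earlier tight bound for it in redundant assignment. Sandeep [10] proved lower bounds that grow with the dimension for other vector packing and covering problems.

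Our algorithm combines a configuration relaxation [11], multiplicative weights [12], and the partial resampling method of Harris and Srinivasan [14], which extends [13]. Our reduction uses mutually inconsistent Label Cover answers, as Feige [15] did for set cover and Chuzhoy and Naor [16] did for congestion.

**Contributions.** For independent arrival times with explicitly given distributions:

- We prove that $\Omega(K(T))$ copies of the fleet are needed even for a very weak approximation, unless NP has randomized quasi-polynomial-time algorithms (Theorem 2). The main new step uses a Nash equilibrium and concentration of measure to keep the number of time scales small (Lemma 5).
- We show that $O(K(T))$ copies suffice to match the optimum when $\alpha\le1/2$ (Theorem 1).
- We transfer both bounds to the minimum arrival utility with additive error. We also show that Value-at-Risk at levels $\alpha<1/2$ needs only a constant number of copies (Corollary 1).

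**Organization of the paper.** Section II gives background and Section III states the problem. Section IV presents the algorithm and Section V the lower bound. Section VI concludes. All proofs are in the appendix.

## II. Background and Preliminaries

We write $\log$ for the base-2 logarithm and $(z)_+=\max(z,0)$. For a vector $a$ and a set $\mathcal C$, we write $a(\mathcal C)=\sum_{j\in\mathcal C}a(j)$. We set $K(T)=1$ for $T<2^{16}$.

### A. Risk measures

For a random cost $M$ and a risk level $\alpha\in(0,1]$,
$$\mathrm{CVaR}_\alpha(M)=\min_\tau\Big\{\tau+\frac1\alpha\mathbb E[(M-\tau)_+]\Big\}.\tag{1}$$
This is the mean of the worst $\alpha$-fraction of outcomes, so it is at least $\mathbb E[M]$. For $\alpha<1$ the minimum is attained at $\mathrm{VaR}_\alpha(M)=\min\{\tau:\Pr[M>\tau]\le\alpha\}$ [17]. For a utility $f$, the *lower-tail CVaR* is $-\mathrm{CVaR}_\alpha(-f)$. This is the quantity maximized in [1].

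### B. Label Cover

An instance consists of a simple bipartite graph with sides $\mathcal U,\mathcal V$, label sets $\Sigma,\Sigma'$, and a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge. A labeling $\sigma$ satisfies $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$. We use the following form of the PCP and parallel repetition theorems.

**Label Cover hardness [15], [18], [19]:** For every $\epsilon\in(0,1/2]$, a 3SAT formula of size $n$ can be transformed in time $n^{O(\log(1/\epsilon))}$ into a biregular instance in which $|\Sigma|$ and both degrees are $(1/\epsilon)^{O(1)}$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than an $\epsilon$-fraction.

### C. Concentration

**Bounded differences [20]:** Let $D$ be a function of at most $k$ independent variables, and suppose that changing one variable changes $D$ by at most $1$. Then $\Pr[D\le\mathbb E[D]-z]\le e^{-2z^2/k}$ for $z\ge0$.

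## III. Problem Formulation

There are $N$ demand locations and $R$ vehicles. Vehicle $j$ reaches location $i$ at a random time $t_{ij}\in\{1,\dots,T\}$. Each distribution is given as a list of values with rational probabilities. The input, including $T$ and a rational $\alpha$, is written in binary and has length $L$.

A *$\kappa$-fold assignment* $\mathcal S=(\mathcal S_1,\dots,\mathcal S_N)$ gives each location a multiset of vehicles, and uses each vehicle at most $\kappa$ times in total. Each occurrence is a separate copy of the vehicle, and the arrival times of all copies are independent. The case $\kappa=1$ is the partition matroid constraint of [1].

Let $M_i(\mathcal S)$ be the first arrival time at location $i$, with $M_i=T$ if $\mathcal S_i$ is empty. Let $M(\mathcal S)=\max_iM_i(\mathcal S)$.

**Problem 1 (Risk-Aware Min-Max Assignment).** Let $\mathrm{OPT}$ be the minimum of $\mathrm{CVaR}_\alpha(M(\mathcal S))$ over 1-fold assignments. Find a $\kappa$-fold assignment whose CVaR is at most $\mathrm{OPT}$, or close to it, with $\kappa$ small.

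By independence, the CVaR of an explicitly listed assignment can be computed exactly in polynomial time.

## IV. Algorithm and Analysis

### A. Checkpoint Assignment Algorithm

Assume $\alpha\le1/2$. Let $\mathcal S^\star$ be an optimal 1-fold assignment, and put
$$\tau^\star=\mathrm{VaR}_\alpha(M(\mathcal S^\star)),\qquad B^\star=\mathbb E[(M(\mathcal S^\star)-\tau^\star)_+].$$
Then $\mathrm{OPT}=\tau^\star+B^\star/\alpha$. Like SGA, the algorithm searches over $\tau$ and keeps the best candidate. It has five stages.

*a) Initial candidates.* Store the empty assignment. For each listed time $\tau<T$, also store a matching of all locations to vehicles with $\Pr[t_{ij}\le\tau]=1$, if one exists.

*b) Guessing.* Run stages c) and d) for each listed time $\tau<T$ and each power of two $\beta\in[2^{-L},T]$. The guess is *correct* if $\tau=\tau^\star$ and $\beta\le B^\star<2\beta$.

*c) Checkpoints.* For integers $0\le x<T-\tau$ and budgets $b\in\{\beta/N,2\beta/N,\dots,5\beta\}$, define
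$$w_{ij}(x)=-\log\Pr[t_{ij}>\tau+x],\qquad r_b(x)=\max\Big\{1,\Big\lfloor\log\frac{x+1}{b}\Big\rfloor\Big\}.$$
Both are nondecreasing in $x$, and $w_{ij}$ may be infinite. The first *checkpoint* of $b$ is $x_1=0$. The checkpoint $x_{s+1}$ is the least $x$ with $r_b(x)>2r_b(x_s)$, if there is one. Since $r_b(x)\le(2+\log T)\,r_b(0)$, there are at most
$$d=\lceil 3+\log(2+\log T)\rceil$$
checkpoints. Binary search finds them.

For each pair $(i,b)$, compute rationals $a_s(j)\in[0,1]$ that lie between $\min\{1,w_{ij}(x_s)/r_b(x_s)\}$ and twice that number. A set $\mathcal C$ of vehicles is an *$\eta$-cover for $(i,b)$* if $a_s(\mathcal C)\ge\eta$ at every checkpoint $s$.

*d) Covering.* Use Lemmas 3 and 4 below to give each location a budget and a $1/8$-cover, unless the guess is rejected. Store the assignment that sends each location 256 copies of every vehicle in its cover.

*e) Selection.* Return the stored assignment with the smallest CVaR.

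### B. Performance Analysis

**Theorem 1.** *For $\alpha\le1/2$, the algorithm runs in expected time polynomial in $L$ and always returns an $O(K(T))$-fold assignment with*
$$\mathrm{CVaR}_\alpha(M(\mathcal S))\le\mathrm{OPT}.$$
*For $\alpha>1/2$, running it at level $1/2$ gives $\mathrm{CVaR}_\alpha(M(\mathcal S))\le2\alpha\,\mathrm{OPT}$. The constant in $O(K(T))$ is absolute.*

The first lemma shows that the checkpoints capture the objective, up to a constant number of copies.

**Lemma 1.** *(a) For a correct guess, there are budgets $b_i^\star$ with $\sum_ib_i^\star\le5\beta$ such that each $\mathcal S_i^\star$ is a 1-cover for $(i,b_i^\star)$.*

*(b) For any guess, sending location $i$ 256 copies of a $1/8$-cover for $(i,b)$ gives $\mathbb E[(M_i-\tau)_+]\le b/32$.*

Next we find cheap covers for one location.

**Lemma 2.** *There is an integer $\lambda=O(\log\log d)$ with the following property. Suppose $(i,b)$ has a 1-cover and the vehicles have nonnegative rational prices. Then, in expected time $2^{O(d)}$ times a polynomial, one can find a $1/4$-cover whose price is at most $\lambda$ times that of the cheapest 1-cover.*

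An *option* for location $i$ is a pair $(b,\mathcal C)$ in which $\mathcal C$ is a $1/4$-cover for $(i,b)$.

**Lemma 3.** *In expected polynomial time, one can either reject the guess or give each location $i$ a distribution over polynomially many options $(b_i,\mathcal C_i)$ such that:*

- *$\sum_i\Pr[j\in\mathcal C_i]\le4\lambda$ for every vehicle $j$;*
- *$\sum_ib_i\le20\beta$ for every choice of options from the supports.*

*A correct guess is never rejected.*

Finally, we round these distributions with no dependence on $N$ or $R$.

**Lemma 4.** *Let $\kappa_0$ be the least positive integer with $\kappa_0!\ge2ed(\kappa_0+1)^2(4\lambda)^{\kappa_0}$. Given distributions as in Lemma 3, one can choose in expected polynomial time an option $(b_i,\mathcal C_i)$ from each support, and a $1/8$-cover $\mathcal C_i'\subseteq\mathcal C_i$ for $(i,b_i)$, so that each vehicle lies in at most $\kappa_0$ of the sets $\mathcal C'_i$.*

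## V. A Matching Lower Bound

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for every fixed $\alpha\in(0,1]$. Consider the task of finding a $\kappa$-fold assignment with*
$$\mathrm{CVaR}_\alpha(M(\mathcal S))\le2^{\sqrt{\log T}}\cdot\mathrm{OPT}.\tag{2}$$

*(a) For every constant $\kappa$, the task is NP-hard, even if $T$ is written in unary.*

*(b) Suppose an algorithm with running time polynomial in $L$ and $T$ solves the task with $\kappa=\lfloor cK(T)\rfloor$, with probability at least $1/2$, whenever $T$ is sufficiently large. Then 3SAT has a randomized algorithm with running time $2^{(\log n)^{O(1)}}$.*

The reduction gives each location $d$ *requirements*. A requirement is a set of vehicles, and the location *meets* it by holding at least one of them. Each requirement occupies its own time scale. To match Theorem 1, we must therefore defeat $\kappa$ copies of the fleet with only $d=2^{O(\kappa\log\kappa)}$ requirements per location.

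This count is the main difficulty. In the reduction, a location can pursue $O(\kappa)$ labels at once, and a requirement that it misses must name a lost vehicle for each of them. Naming one vehicle takes $\Theta(\kappa\log\kappa)$ bits. Allowing all combinations would give $d=2^{\Theta(\kappa^2\log\kappa)}$, and only about the square root of the desired bound. The next lemma shows that the lost vehicles can be chosen with nearly the same name.

A *walk of length $m$* in a product set is a sequence $y^0,\dots,y^m$ in which consecutive points differ in at most one coordinate.

**Lemma 5.** *Let $\mathcal P_1,\dots,\mathcal P_k$ be nonempty sets of size at most $k$. Suppose each $z\in\prod_a\mathcal P_a$ has a set of winners $\mathrm{Win}(z)\subseteq\{1,\dots,k\}$ of size at most $k/4$. Then there are an index $a$ and a walk of length $5k$ in $\prod_{a'\ne a}\mathcal P_{a'}$ such that, for every $p\in\mathcal P_a$, some point $y$ of the walk has $a\notin\mathrm{Win}(p,y)$. Here $(p,y)$ denotes $y$ with $p$ inserted in coordinate $a$.*

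This gives a hard allocation problem with few requirements.

**Lemma 6.** *There is a constant $c_0\ge 1$ with the following property. For every $\kappa\ge2$, a 3SAT formula of size $n$ can be transformed, in time $n^{O(\log\kappa)}d^{O(1)}$, into a set of vehicles and $N\le n^{O(\log\kappa)}$ locations with $d$ requirements each, where $4\le d\le2^{c_0\kappa\log\kappa}$, such that:*

*(a) If the formula is satisfiable, some 1-fold assignment meets all requirements.*

*(b) Otherwise, in every $\kappa$-fold assignment, some location misses a requirement and holds at most $d$ copies of vehicles that occur in its requirements.*

Independent arrival times can then encode the requirements.

**Lemma 7.** *Let $W\ge\max\{(4d)^d,\log(2N/\alpha)\}$ be an integer. The instance of Lemma 6 can be given arrival-time distributions with $\log T=W(4d)^{d-1}$, in time polynomial in its size and $\log T$, so that the following holds. In case (a), $\mathrm{OPT}\le2$. In case (b), every $\kappa$-fold assignment has $\mathbb E[M_i]\ge2^{W/2}$ for some location $i$.*

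The two theorems also apply to the utility form of the question in [1]. There $\Gamma$ bounds the utility and $\Delta$ is the additive error.

**Corollary 1.** *(a) Let the utilities $e_{ij}\in[0,\Gamma]$ be independent with listed distributions, and let $f(\mathcal S)=\min_i\max_{j\in\mathcal S_i}e_{ij}$, with $\max\emptyset=0$. Fix $\alpha\le1/2$. An $O(K(\Gamma/\Delta))$-fold assignment whose lower-tail CVaR is at least the 1-fold optimum minus $\Delta$ can be found in expected polynomial time. Unless NP has randomized quasi-polynomial-time algorithms, $o(K(\Gamma/\Delta))$ copies do not suffice, even in time polynomial in $L$ and $\Gamma/\Delta$.*

*(b) For $\alpha<1/2$, an $O(1)$-fold assignment whose $\mathrm{VaR}_\alpha(M)$ is at most that of every 1-fold assignment can be found in expected polynomial time.*

## VI. Conclusion and Discussion

Unless P = NP, the guarantee sought in [1] for the maximum arrival time cannot take the form of a constant-factor approximation, either with the given fleet or with any fixed multiple of it. Under the assumption of Theorem 2(b), the right number of copies is $\Theta(K(T))$. For $\alpha\le1/2$, a constant-factor change in that number moves the achievable ratio from worse than $2^{\sqrt{\log T}}$ to $1$. Corollary 1(b) shows that the growth comes from averaging over the tail: in this problem, CVaR needs more copies than VaR.

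The bounds are asymptotic. The function $K$ grows extremely slowly, and we have not optimized the constants. The hard distributions have heavy tails, so we do not rule out a constant number of copies for the truncated normal waiting times simulated in [1]. The lower bound in Corollary 1(a) concerns additive error only. The algorithm needs independent arrival times with known distributions, and the case of delays shared between vehicles remains open.

## Appendix: Proofs

**Proof of Lemma 1:** Write $w_i(\mathcal C,x)=\sum_{j\in\mathcal C}w_{ij}(x)$, counting multiplicity. If location $i$ receives $\mathcal C$, independence gives
$$\mathbb E[(M_i-\tau)_+]=c_i(\mathcal C):=\sum_{x=0}^{T-\tau-1}2^{-w_i(\mathcal C,x)}.\tag{3}$$

(a) Fix $x\ge0$ and let $q_i=\Pr[M_i(\mathcal S^\star)>\tau+x]$. We have $\prod_i(1-q_i)\ge1-\alpha\ge1/2$, so
$$\Pr[M(\mathcal S^\star)>\tau+x]\ge\sum_iq_i\prod_{i'\ne i}(1-q_{i'})\ge\frac12\sum_iq_i.$$
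Summing over $x$ gives $\sum_ic_i(\mathcal S_i^\star)\le2B^\star<4\beta$. Let $b_i^\star$ be the least multiple of $\beta/N$ that exceeds $c_i(\mathcal S^\star_i)$. Then $\sum_ib_i^\star\le5\beta$.

The terms of (3) are nonincreasing, so $(x+1)2^{-w_i(\mathcal S_i^\star,x)}\le b_i^\star$. Also $w_i(\mathcal S_i^\star,x)\ge1$, because $q_i\le1/2$. Hence $w_i(\mathcal S_i^\star,x)\ge r_{b_i^\star}(x)$ for all $x$. A sum of nonnegative terms that is at least $1$ remains so when each term is capped at $1$. Thus $\mathcal S_i^\star$ is a 1-cover.

(b) A $1/8$-cover $\mathcal C$ has $w_i(\mathcal C,x_s)\ge r_b(x_s)/16$. So 256 copies of it have weight at least $16r_b(x_s)$ at each checkpoint. If $x_s$ is the last checkpoint not exceeding $x$, then $r_b(x)\le2r_b(x_s)$, so the weight at $x$ is at least $8r_b(x)$. Since $2^{-r_b(x)}\le\min\{1/2,\,2b/(x+1)\}$, the sum (3) is at most
$$2^{-6}\sum_{x\ge0}\min\Big\{\frac12,\frac{2b}{x+1}\Big\}^2\le2^{-6}\int_0^\infty\min\Big\{\frac12,\frac{2b}z\Big\}^2dz=\frac b{32}.\qquad\blacksquare$$

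**Proof of Lemma 2:** Let $g=\lceil16\ln(4d)\rceil$, $h=\lceil\log(g+1)\rceil$ and $\lambda=h+2$. Call an entry $a_s(j)$ *large* if it is at least $1/g$, and *small* otherwise.

Let $\mathcal C^\star$ be a cheapest 1-cover, with price $P$. Let $\mathcal D$ be the set of checkpoints at which the large entries of $\mathcal C^\star$ sum to at least $1/2$. At the other checkpoints its small entries sum to at least $1/2$. We try all of the at most $2^d$ candidates for $\mathcal D$, skip those for which a subproblem below is infeasible, and return the cheapest result. Every result is a $1/4$-cover, so it suffices to bound the price for the true $\mathcal D$.

*Large entries.* Round all entries down to multiples of $1/g$. A large entry loses at most half its value. Split $\mathcal D$ into $h$ groups of at most $\lceil d/h\rceil$ checkpoints. For each group, find the cheapest set whose rounded sums are at least $1/4$ throughout the group. Its price is at most $P$. Dynamic programming over the vehicles finds this set. The state is the vector of partial sums capped at $1$, so there are at most $(g+1)^{\lceil d/h\rceil}\le2^{d+h}$ states.

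*Small entries.* By linear programming, find the cheapest $z\in[0,1]^R$ for which the $z$-weighted small entries sum to at least $1/2$ at every checkpoint outside $\mathcal D$. Its price is at most $P$. Select each vehicle $j$ independently with probability $z_j$. By the Chernoff bound, a given sum falls below $1/4$ with probability at most $e^{-g/16}\le1/(4d)$. By Markov's inequality, the price exceeds twice that of $z$ with probability at most $1/2$. Repeat until none of these events occurs, which takes at most four trials in expectation.

The union of the $h+1$ sets is a $1/4$-cover of price at most $(h+2)P$. $\blacksquare$

**Proof of Lemma 3:** A choice of one option per location has a load vector $\ell\in[0,N]^{R+1}$, given by
$$\ell_0=\frac{\sum_ib_i}{5\beta},\qquad\ell_j=\frac{|\{i:j\in\mathcal C_i\}|}{\lambda}\quad(1\le j\le R).$$
Start with weights $y_0=\dots=y_R=1$ and perform $m=\lceil2N\log(R+1)\rceil$ rounds.

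In each round, apply Lemma 2 with prices $y_1,\dots,y_R$ to every pair $(i,b)$ that has a 1-cover. For each $i$, keep the resulting option that minimizes $y_0b/(5\beta)+y(\mathcal C)/\lambda$. If the guess is correct, Lemma 1(a) and the disjointness of the sets $\mathcal S_i^\star$ give
$$\sum_{j=0}^Ry_j\ell_j\le y_0\frac{\sum_ib_i^\star}{5\beta}+\sum_iy(\mathcal S_i^\star)\le\sum_{j=0}^Ry_j.$$
Reject if some location has no option or if $\sum_j y_j\ell_j>\sum_j y_j$. Otherwise multiply each $y_j$ by $1+\ell_j/N$.

The total weight grows by a factor of at most $1+1/N$ per round. Since $1+z\ge2^z$ on $[0,1]$, the average load $\bar\ell_j$ over the rounds satisfies $2^{m\bar\ell_j/N}\le(R+1)e^{m/N}$. Hence $\bar\ell_j\le\log e+1/2<2$.

Give each location the empirical distribution of its $m$ options. Then $\sum_i\Pr[j\in\mathcal C_i]\le2\lambda$ and $\sum_i\mathbb E[b_i]\le10\beta$. Finally, condition each distribution on the event $b_i\le2\mathbb E[b_i]$, which has probability at least $1/2$. This gives both claims. $\blacksquare$

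**Proof of Lemma 4:** Write $\kappa=\kappa_0$ and $\Lambda=4\lambda$. An option $X=(b,\mathcal C)$ *bids*
$$\omega_X(j)=\sum_s\frac{a_s(j)}{a_s(\mathcal C)}$$
on each $j\in\mathcal C$. Its bids total at most $d$.

Draw an option for each location independently. Award each vehicle to its $\kappa$ highest bidders, breaking ties by index. If the bids that a location loses total less than $1/2$, it keeps at least half of $a_s(\mathcal C)$ at every checkpoint, and so it keeps a $1/8$-cover.

While some location loses bids totaling at least $1/2$, perform the following *step*. Take the first such location, called the *loser*. Choose one of its lost vehicles $j$ with probability proportional to its bid. This probability is at most $2\omega_X(j)$, where $X$ is the loser's option. Redraw the options of the loser and of the $\kappa$ winners of $j$, and recompute the awards. It remains to bound the expected number of steps. We adapt the witness-tree argument of [13], [14].

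*Records.* A *record* $E$ consists of a vehicle $j$, a loser with an option $X$, and a set of $\kappa$ other locations with one option each. All these options contain $j$, and the other $\kappa$ bid at least $\omega_X(j)$ on it. Each step produces a record. Let $\mu(E)$ be $2\omega_X(j)$ times the product of the probabilities of the $\kappa+1$ options.

Fix a location $u$. The records with loser $u$ have total weight at most $2d\Lambda^\kappa/\kappa!$. For the records in which $u$ is a winner, bound the loser's bid by the bid of $u$. Summing over the loser and the other $\kappa-1$ winners then gives total weight at most $2d\cdot\Lambda\cdot\Lambda^{\kappa-1}/(\kappa-1)!$. Therefore
$$\sum_{E\text{ involving }u}\mu(E)\le\frac{2d(\kappa+1)\Lambda^\kappa}{\kappa!}\le\frac1{e(\kappa+1)}.\tag{4}$$

*Trees.* The tree of a step has that step's record as its root. Scan the earlier steps backward. If a record shares a location with a node of the tree, attach it below a deepest such node. Otherwise skip it.

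Of two nodes that share a location, the earlier is strictly deeper. If a node involves $u$, then every earlier step involving $u$ is in the tree. It follows that siblings involve disjoint sets of locations, and that different steps have different trees.

Draw in advance an infinite independent sequence of options for each location, to be used in order. Fix a tree. At a node involving $u$, the number of deeper nodes involving $u$ determines which entry of $u$'s sequence was in use. These entries are distinct for different nodes. So the probability that all of them agree with the records is the product of the option probabilities.

Similarly, the number of deeper nodes with the same loser determines which of that loser's steps the node represents. Given the sequences and the history, that particular step produces the node's record with probability at most $2\omega_X(j)$. Multiplying these conditional probabilities, the tree occurs with probability at most $\prod\mu(E)$, taken over its nodes. We call this product its weight.

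*Counting.* Let $Z_h$ be the maximum over $u$ of the total weight of possible trees with at most $h$ levels whose root involves $u$. Each child of the root shares a location with the root, and different children share different locations. By (4),
$$Z_{h+1}\le\frac{(1+Z_h)^{\kappa+1}}{e(\kappa+1)}.$$
Since $Z_0=0$, induction gives $Z_h\le1/(\kappa+1)$. The expected number of steps is therefore at most $N/(\kappa+1)$. $\blacksquare$

**Proof of Theorem 1:**

**Approximation bound.** Let $\alpha\le1/2$. If $B^\star=0$, then $M(\mathcal S^\star)\le\tau^\star$ surely. Either $\tau^\star=T$, or by independence each $\mathcal S_i^\star$ contains a vehicle that surely arrives by time $\tau^\star$. In both cases stage a) stores an optimal assignment.

If $B^\star>0$, then $\tau^\star<T$ is a listed time. Moreover, $B^\star$ times the product of all denominators in the input is an integer, so $2^{-L}\le B^\star\le T$. Hence some guess is correct. For that guess, Lemmas 1(b), 3 and 4 give an assignment with
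$$\mathbb E[(M-\tau^\star)_+]\le\sum_i\mathbb E[(M_i-\tau^\star)_+]\le\frac{20\beta}{32}\le B^\star.$$
By (1), its CVaR is at most $\mathrm{OPT}$.

For nonnegative $M$, the quantity $\mathrm{CVaR}_\alpha(M)$ is nonincreasing in $\alpha$, while $\alpha\,\mathrm{CVaR}_\alpha(M)$ is nondecreasing. So for $\alpha>1/2$ we have $\mathrm{CVaR}_\alpha\le\mathrm{CVaR}_{1/2}\le2\alpha\,\mathrm{CVaR}_\alpha$, which gives the second claim.

**Fleet size and computational time.** Every stored assignment is $256\kappa_0$-fold. Since $\lambda=O(\log\log d)$ and $\kappa!\ge(\kappa/e)^\kappa$, the inequality in Lemma 4 holds for $\kappa=\lceil4\log d/\log\log d\rceil$ when $d$ is large. Thus $\kappa_0=O(\log d/\log\log d)=O(K(T))$. There are polynomially many guesses, and $2^{O(d)}=(2+\log T)^{O(1)}$, so the expected running time is polynomial in $L$. $\blacksquare$

**Proof of Lemma 5:** Consider the game in which player $a$ chooses $z_a\in\mathcal P_a$, and is paid $1$ if $a\in\mathrm{Win}(z)$ and $0$ otherwise. Every finite game has a mixed Nash equilibrium [21], so fix one. The payoffs sum to at most $k/4$, so some player $a$ has expected payoff at most $1/4$.

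Let $y$ be the vector of the other players' independent random choices, and let $\mathcal G(y)=\{p\in\mathcal P_a:a\in\mathrm{Win}(p,y)\}$. No deviation helps player $a$, so
$$\Pr[p\in\mathcal G(y)]\le1/4\quad\text{for every }p\in\mathcal P_a.\tag{5}$$

We define a deterministic chain $\mathcal P_a=\mathcal Y_0\supset\mathcal Y_1\supset\cdots$ that ends in the empty set. Suppose $\mathcal Y_\ell\ne\emptyset$. By (5) and Markov's inequality, $|\mathcal G(y)\cap\mathcal Y_\ell|<|\mathcal Y_\ell|/2$ with probability at least $1/2$. At most $2^{|\mathcal Y_\ell|-1}$ subsets of $\mathcal Y_\ell$ are that small. So one of them, which we take as $\mathcal Y_{\ell+1}$, satisfies
$$\Pr[y\in\mathcal E_\ell]\ge2^{-|\mathcal Y_\ell|},\qquad\text{where }\mathcal E_\ell=\{y:\mathcal G(y)\cap\mathcal Y_\ell=\mathcal Y_{\ell+1}\}.$$
In particular, $|\mathcal Y_\ell|\le k2^{-\ell}$ for all $\ell$.

Let $D_\ell(y)$ be the Hamming distance from $y$ to $\mathcal E_\ell$. The bounded differences inequality gives
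$$2^{-|\mathcal Y_\ell|}\le\Pr[D_\ell=0]\le\exp\big(-2\,\mathbb E[D_\ell]^2/k\big).$$
Therefore
$$\sum_\ell\mathbb E[D_\ell]\le k\sqrt{\tfrac{\ln2}2}\sum_{\ell\ge0}2^{-\ell/2}<\frac{5k}2.$$
Choose $y^0$ with $\sum_\ell D_\ell(y^0)<5k/2$. For each $\ell$ in turn, walk from $y^0$ to a nearest point of $\mathcal E_\ell$ and back. Repeat the last point to make the length exactly $5k$.

Each $p\in\mathcal P_a$ lies in $\mathcal Y_\ell\setminus\mathcal Y_{\ell+1}$ for some $\ell$. At the visited point $y\in\mathcal E_\ell$ we then have $p\notin\mathcal G(y)$. $\blacksquare$

**Proof of Lemma 6:** Let $k=4\kappa$, and take the Label Cover instance with $\epsilon=1/(4k^3)$. Identify $\Sigma$ with $\mathbb Z_q$. Replace the instance by $q$ disjoint copies, using the maps $p\mapsto\pi_{uv}(p-h)$ in copy $h$. This preserves the degrees and the soundness. Let $N=|\mathcal U|$ after copying. In the satisfiable case, there is now a satisfying labeling that uses each label of $\Sigma$ exactly $N/q$ times.

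Let $Q=\kappa^{O(1)}$ be an integer, depending only on $\kappa$, that is at least $q$, both degrees, and $5k+1$. The locations are the vertices of $\mathcal U$.

*Vehicles.* There are two kinds.

- For each $p\in\Sigma$, there are $N/q$ *tokens* of color $p$.
- There is one vehicle for each *conflict*. A conflict is a set $\{(u_1,p_1),\dots,(u_k,p_k)\}$ in which the $u_a$ are distinct neighbors of some $v\in\mathcal V$ and the values $\pi_{u_av}(p_a)$ are pairwise distinct.

Each location occurs in at most $Q^{2k}$ conflicts.

*Requirements.* For a location $u$, make the following choices in all possible ways:

1. a neighbor $v$ of $u$, and distinct neighbors $u_1,\dots,u_{k-1}$ of $v$ other than $u$;
2. a walk $y^0,\dots,y^{5k}$ in $\Sigma^{k-1}$;
3. a nonempty set $\mathcal P\subseteq\Sigma$ with $|\mathcal P|\le k$, and an index $m(p)\in\{0,\dots,5k\}$ for each $p\in\mathcal P$.

Put $Z_p=\{(u,p)\}\cup\{(u_a,y_a^{m(p)}):1\le a<k\}$. If every $Z_p$ is a conflict, give $u$ the requirement
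$$\{Z_p:p\in\mathcal P\}\ \cup\ \{\text{all tokens whose color is not in }\mathcal P\}.\tag{6}$$
The three choices can be made in at most $Q^k$, $Q^k(Q^2)^{5k}$ and $(Q^2)^k$ ways respectively. So there are at most $d:=Q^{14k}=2^{O(\kappa\log\kappa)}$ requirements. Pad the list to length exactly $d$ by repeating the set of all tokens.

*(a)* Let $\sigma$ be the balanced satisfying labeling. Give $u$ one token of color $\sigma(u)$ and every conflict that contains $(u,\sigma(u))$. There are exactly enough tokens. No conflict is used twice, because the labels of all neighbors of a vertex $v$ project to $\sigma(v)$. Location $u$ meets (6) through $Z_{\sigma(u)}$ if $\sigma(u)\in\mathcal P$, and through its token otherwise. The token also meets the padding.

*(b)* Fix a $\kappa$-fold assignment. It uses at most $\kappa N$ token copies. So the set $\mathcal U'$ of locations that hold at most $2\kappa$ token copies has size at least $N/2$. For $u\in\mathcal U'$, let $\mathcal P_u$ be the set of colors that $u$ holds, or an arbitrary singleton if it holds none.

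We claim that some $v$ has $k$ neighbors in $\mathcal U'$ whose projected lists $\pi_{uv}(\mathcal P_u)$ are pairwise disjoint. Suppose not. For each $v$, take a maximal family of neighbors in $\mathcal U'$ with pairwise disjoint projected lists, and let $\mathcal L_v$ be the union of those lists. Then $|\mathcal L_v|\le k^2$. By maximality, $\mathcal L_v$ meets the projected list of every neighbor of $v$ in $\mathcal U'$.

Label each $u\in\mathcal U'$ uniformly from $\mathcal P_u$, each $v$ with $\mathcal L_v\neq\emptyset$ uniformly from $\mathcal L_v$, and the other vertices arbitrarily. Every edge at $\mathcal U'$ is satisfied with probability at least $1/k^3$. By regularity, these are at least half of all edges. So some labeling satisfies a fraction at least $1/(2k^3)>\epsilon$, a contradiction.

Let $u_1,\dots,u_k$ be the neighbors given by the claim. Every $z\in\prod_a\mathcal P_{u_a}$ defines a conflict $\{(u_a,z_a):1\le a\le k\}$. Let $\mathrm{Win}(z)$ be the set of indices $a$ such that $u_a$ holds a copy of it. Then $|\mathrm{Win}(z)|\le\kappa=k/4$.

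Apply Lemma 5 to obtain an index $a$ and a walk. Consider the requirement (6) of $u_a$ defined by the other $k-1$ locations, this walk, and $\mathcal P=\mathcal P_{u_a}$, where $m(p)$ is chosen so that $a\notin\mathrm{Win}(p,y^{m(p)})$. Location $u_a$ holds none of the $Z_p$ and no token with a color outside $\mathcal P$. So it misses this requirement. Finally, it holds at most $2\kappa+\kappa Q^{2k}\le d$ copies of vehicles that occur in its requirements. $\blacksquare$

**Proof of Lemma 7:** Let $\mathcal A_{i1},\dots,\mathcal A_{id}$ be the requirements of location $i$. Put
$$\theta_0=1,\qquad\theta_s=2^{W(4d)^{s-1}}\quad(1\le s\le d),\qquad T=\theta_d.$$
The time $t_{ij}$ takes values in $\{\theta_0,\dots,\theta_d\}$, with
$$\Pr[t_{ij}\ge\theta_s]=\theta_{s'}^{-2}.$$
Here $s'$ is the largest index in $\{1,\dots,s\}$ with $j\in\mathcal A_{is'}$, or $s'=0$ if there is none. These probabilities start at $1$ and are nonincreasing in $s$, so they define a distribution.

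In case (a), take the assignment that meets all requirements. It has $\Pr[M_i\ge\theta_s]\le\theta_s^{-2}$ for all $i$ and $s$. Hence
$$\mathbb E[(M-1)_+]\le N\sum_{s=1}^d\theta_s^{-1}\le2N\cdot2^{-W}\le\alpha.$$
Taking $\tau=1$ in (1) gives $\mathrm{OPT}\le2$.

In case (b), let $i$ be the location given by Lemma 6, and suppose it misses $\mathcal A_{is}$. Vehicles that occur in none of its requirements arrive at time $T$ surely. It holds at most $d$ other copies, and each has $\Pr[t_{ij}\ge\theta_s]\ge\theta_{s-1}^{-2}$. Therefore
$$\Pr[M_i\ge\theta_s]\ge\theta_{s-1}^{-2d}\ge\theta_s^{-1/2},$$
and $\mathbb E[M_i]\ge\theta_s^{1/2}\ge2^{W/2}$. $\blacksquare$

**Proof of Theorem 2:** In Lemma 7, $\log T\le W^2/(4d)\le W^2/16$. If the formula is satisfiable, an assignment obeying (2) therefore has CVaR at most $2^{1+W/4}<2^{W/2}$. If it is not, every $\kappa$-fold assignment has CVaR at least $\mathbb E[M]\ge2^{W/2}$. So evaluating the returned assignment decides satisfiability.

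(a) We may assume $\kappa\ge2$. Then $d$ is a constant. Taking the least admissible $W$ gives $T=N^{O(1)}$, so the reduction runs in polynomial time even with $T$ in unary.

(b) For large $n$, take $\kappa=\lfloor K(n)/(2c_0)\rfloor$. Then $\log d\le c_0\kappa\log\kappa\le\frac12\log\log\log n$. Hence $d\le\sqrt{\log\log n}$ and $(4d)^d\le\log n$. Since $N\le n^{O(\log\kappa)}$ and $\alpha$ is fixed, $W=\lceil\log^2n\rceil$ is admissible. With this choice,
$$\log^2n\le\log T\le2\log^3n.$$
It follows that $K(T)=(1+o(1))K(n)$. For $c=1/(4c_0)$ and large $n$, we therefore have $cK(T)\le\kappa$. The reduction and the assumed algorithm together run in time $2^{O(\log^3n)}$, and they decide 3SAT with one-sided error. $\blacksquare$

**Proof of Corollary 1:** (a) Put $T=\lfloor\Gamma/\Delta\rfloor+1$ and $t_{ij}=T-\lfloor e_{ij}/\Delta\rfloor$. For every assignment and every outcome,
$$\Delta(T-M)\le f\le\Delta(T-M)+\Delta.$$
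The lower-tail CVaR of $\Delta(T-M)$ is $\Delta(T-\mathrm{CVaR}_\alpha(M))$, so Theorem 1 gives the upper bound.

Conversely, given arrival times, put $e_{ij}=T-t_{ij}$, $\Gamma=T$ and $\Delta=1$. An assignment with additive error $\Delta$ then has $\mathrm{CVaR}_\alpha(M)\le\mathrm{OPT}+1\le2\,\mathrm{OPT}$, and Theorem 2(b) applies.

(b) For each listed time $\tau<T$, replace $t_{ij}$ by $1$ if $t_{ij}\le\tau$, and by $2$ otherwise. The new instance has horizon $2$, and its objective at level $1/2$ equals $1+\min\{1,2\Pr[M>\tau]\}$. If some 1-fold assignment has $\Pr[M>\tau]\le\alpha<1/2$, then Theorem 1 returns an $O(1)$-fold assignment with the same property. Among these assignments and the empty one, return one with the smallest VaR. $\blacksquare$

## References

[1] L. Zhou and P. Tokekar, "Risk-aware submodular optimization for multi-robot coordination," arXiv:2003.10492, 2020.

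[2] A. Prorok, "Redundant robot assignment on graphs with uncertain edge costs," arXiv:1810.04016, 2018.

[3] M. Malencia, V. Kumar, G. Pappas, and A. Prorok, "Fair robust assignment using redundancy," arXiv:2102.06265, 2021.

[4] T. Maehara, "Risk averse submodular utility maximization," *Operations Research Letters*, 2015.

[5] N. Ohsaka and Y. Yoshida, "Portfolio optimization for influence spread," *WWW*, 2017.

[6] B. Wilder, "Risk-sensitive submodular optimization," *AAAI*, 2018.

[7] T. Soma and Y. Yoshida, "Online risk-averse submodular maximization," *IJCAI*, 2021.

[8] A. Goel, S. Guha, and K. Munagala, "How to probe for an extreme value," *ACM Transactions on Algorithms*, 2010.

[9] A. Torrico, M. Singh, S. Pokutta, N. Haghtalab, J. Naor, and N. Anari, "Structured robust submodular maximization: Offline and online algorithms," arXiv:1710.04740, 2017.

[10] S. Sandeep, "Almost optimal inapproximability of multidimensional packing problems," arXiv:2101.02854, 2021.

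[11] N. Bansal and M. Sviridenko, "The Santa Claus problem," *STOC*, 2006.

[12] S. Plotkin, D. Shmoys, and É. Tardos, "Fast approximation algorithms for fractional packing and covering problems," *Mathematics of Operations Research*, 1995.

[13] R. Moser and G. Tardos, "A constructive proof of the general Lovász Local Lemma," *Journal of the ACM*, 2010.

[14] D. Harris and A. Srinivasan, "The Moser–Tardos framework with partial resampling," *Journal of the ACM*, 2019.

[15] U. Feige, "A threshold of ln n for approximating set cover," *Journal of the ACM*, 1998.

[16] J. Chuzhoy and J. Naor, "New hardness results for congestion minimization and machine scheduling," *Journal of the ACM*, 2006.

[17] R. T. Rockafellar and S. Uryasev, "Conditional value-at-risk for general loss distributions," *Journal of Banking & Finance*, 2002.

[18] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *Journal of the ACM*, 1998.

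[19] R. Raz, "A parallel repetition theorem," *SIAM Journal on Computing*, 1998.

[20] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, 1989.

[21] J. Nash, "Non-cooperative games," *Annals of Mathematics*, 1951.
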